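\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ed}{$(\epsilon,\delta)$}
\newcommand{\Rp}{\mathcal{R}^\prime}
\newcommand{\Exc}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of the Optimal Differentially Private Mechanisms
for Randomised Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holohan, Leith and Mason found the binary Randomised Response (RR) mechanisms
of least estimator variance under \ed-differential privacy. We give a short
proof of their theorem. After one substitution, privacy is a single linear
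inequality, and two applications of it give the least variance and every
mechanism that attains it. No calculus or convexity is used. The optimal
mechanisms for strict differential privacy and for Warner's model follow from
the same substitution.
\end{abstract}

\section{Introduction}

\subsection{Background}

\IEEEPARstart{R}{andomised} Response (RR), introduced by Warner \cite{War65},
protects the participants in a sensitive survey by having each of them report
a noisy version of a yes/no answer. Because the law of the noise is public,
the surveyor can still estimate the proportion $\pi$ of the population whose
true answer is `yes'. Differential privacy \cite{Dwo06} prescribes, through
parameters $\epsilon$ and $\delta$, how much noise there must be. It is then
natural to ask which permitted mechanism gives the most accurate estimate.

Holohan, Leith and Mason \cite{HLM17} answered this question for binary
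outputs. For $\delta>0$, their main theorem says that the optimum is either a
symmetric mechanism or a one-sided one, according to whether
$\min\{\pi,1-\pi\}$ lies above or below an explicit threshold
$g(\epsilon,\delta)$.

\subsection{Our Results}

We prove this theorem, with its uniqueness statements and ties, by one chain
of elementary inequalities. The idea is to divide the two probabilities of a
false report by the determinant of the design matrix. The variance then has
only one non-linear term, and the privacy constraint bounds that term below by
a linear one. The threshold $g$ appears as the resulting coefficient.

The theorem belongs to \cite{HLM17}, and our contribution is the proof. We
also make a small correction to the statement: at $\pi=\frac12$ the two
one-sided mechanisms are tied, so they are optimal together or not at all.

\subsection{Related Work}

The proof in \cite{HLM17} rests on five lemmas. Partial derivatives place the
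optimum on two boundary segments, a second derivative computation excludes the
interiors of the segments, and further calculations compare the segments and
their endpoints.

The shortest alternative that we know uses the convexity of the Fisher
information, which is the reciprocal of the variance considered here. Yoshida,
Yung and Hayashi \cite{YYH18} treat $\epsilon=0$ in this way. Nam, Tan and Lee
\cite[Proposition~4]{NTL23} list the extreme points of the \ed-private
mechanisms with binary output, and maximise a convex function over them to
solve a minimax estimation problem. To obtain the theorem by this route, one
establishes convexity, finds the vertices of the feasible polygon and compares
their values. Uniqueness further requires the equality case of the convexity
inequality. Our argument needs no convexity and no prior list of vertices: the
optimal mechanisms are read off from the lower bound. For $\delta=0$, general
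results on extremal mechanisms are due to Kairouz, Oh and Viswanath
\cite{KOV16}.

The substitution that we use has classical origins. It is of the type
introduced by Charnes and Cooper \cite{CC62} for linear-fractional
programming. The new coordinates are also simple functions of the two
likelihood ratios, or `jeopardies', through which Leysieffer and Warner
\cite{LW76} studied the variance of RR designs. One-sided mechanisms appear in
the survey literature as Mangat's model \cite{Man94}. No result from these
works is assumed below.

\subsection{Structure of Paper}

Sections~\ref{sc:rr} and~\ref{sc:dp} set up the problem, and
Section~\ref{sc:prelim} makes the substitution. Strict privacy, relaxed
privacy and Warner's model are treated in Sections~\ref{sc:strict},
\ref{sc:relaxed} and~\ref{sc:warner}. The main theorem, in
Section~\ref{sc:relaxed}, depends only on Lemma~\ref{lm:sub}.
Section~\ref{sc:conc} concludes.

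\section{Randomised Response}\label{sc:rr}

\subsection{Generalised RR Model}

We follow the model of \cite{HLM17}. Each of $n$ independently sampled
respondents has true answer $1$ with probability $\pi$, and $0$ otherwise. We
take $0<\pi<1$ unless stated otherwise.

\begin{definition}[Design Matrix]
An RR mechanism is a pair $(p_{00},p_{11})\in[0,1]^2$. A respondent with true
answer $j\in\{0,1\}$ reports $k\in\{0,1\}$ with probability given by the
$(j,k)$ entry of
\[
\begin{pmatrix} p_{00} & 1-p_{00}\\ 1-p_{11} & p_{11}\end{pmatrix}.
\]
We write $d=p_{00}+p_{11}-1$ for the determinant of this matrix.
\end{definition}

If $d=0$ the reports carry no information about $\pi$, and exchanging the two
output labels reverses the sign of $d$. As in \cite{HLM17}, we therefore
assume $d>0$ throughout.

\subsection{Estimator, Bias and Error}

The number $N$ of reported ones is binomial with parameters $n$ and $q$, where
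\begin{equation}\label{eq:q}
q=(1-p_{00})+\pi d,\qquad 1-q=(1-p_{11})+(1-\pi)d.
\end{equation}
The estimator of \cite{HLM17} is $\hat\Pi=(N/n-1+p_{00})/d$. It has mean
$\pi$, and its error is
\begin{equation}\label{eq:var}
\Var(\hat\Pi\mid\pi)=\frac{q(1-q)}{nd^2}.
\end{equation}
Minimising the error is the same as minimising the \emph{excess error}
\[
\Exc=n\Var(\hat\Pi\mid\pi)-\pi(1-\pi),
\]
which measures the loss relative to direct questioning.

\section{Differential Privacy}\label{sc:dp}

Let $\epsilon\ge0$ and $0\le\delta\le1$; a larger $\delta$ would be as vacuous
as $\delta=1$. A mechanism is \ed-differentially private if each entry of its
design matrix is at most $e^\epsilon$ times the other entry in the same
column, plus $\delta$. Since $d>0$, the larger entry in each column lies on
the diagonal, so only two of these four conditions matter.

\begin{definition}[Region of Feasibility]
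The set $\Rp$ consists of the mechanisms with $d>0$ for which
\begin{equation}\label{eq:dp}
p_{11}\le e^\epsilon(1-p_{00})+\delta,\qquad
p_{00}\le e^\epsilon(1-p_{11})+\delta.
\end{equation}
A mechanism is \emph{optimal} if it minimises $\Var(\hat\Pi\mid\pi)$ on $\Rp$.
\end{definition}

The region is empty when $\epsilon=\delta=0$. We exclude that case, so that
\[
m=e^\epsilon+2\delta-1\qquad\text{satisfies}\qquad m>\delta\ge0.
\]

\section{Preliminary Results}\label{sc:prelim}

We describe a mechanism by the coordinates
\[
u=\frac{1-p_{00}}{d},\qquad v=\frac{1-p_{11}}{d}.
\]
Then $1+u=p_{11}/d$, $1+v=p_{00}/d$ and $1+u+v=1/d$. Hence the mechanisms with
$d>0$ correspond one-to-one to the pairs $u,v\ge0$, through
\begin{equation}\label{eq:inv}
(p_{00},p_{11})=\left(\frac{1+v}{1+u+v},\ \frac{1+u}{1+u+v}\right).
\end{equation}

\begin{lemma}\label{lm:sub}
Put $x=\min\{u,v\}$ and $y=|u-v|$. Let $\rho=\pi$ if $u\le v$, and
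$\rho=1-\pi$ otherwise. The mechanism lies in $\Rp$ if and only if
\begin{equation}\label{eq:lin}
mx+\delta y\ge1-\delta,
\end{equation}
and its excess error is
\begin{equation}\label{eq:exc}
\Exc=x(1+x+y)+\rho y.
\end{equation}
\end{lemma}

\begin{proof}
Divided by $d$, the first inequality in (\ref{eq:dp}) reads
$1+u\le e^\epsilon u+\delta(1+u+v)$, that is,
\[
(e^\epsilon-1)u+\delta(u+v)\ge1-\delta.
\]
The second is the same with $u$ and $v$ exchanged. Both hold precisely when
$(e^\epsilon-1)x+\delta(u+v)\ge1-\delta$, and this is (\ref{eq:lin}) because
$u+v=2x+y$.

By (\ref{eq:q}) and (\ref{eq:var}),
$n\Var(\hat\Pi\mid\pi)=(\pi+u)(1-\pi+v)$, so $\Exc=(1-\pi)u+\pi v+uv$.
Substituting $(u,v)=(x,x+y)$ or $(x+y,x)$ gives (\ref{eq:exc}).
\end{proof}

We name three mechanisms, of which the last two require $\delta>0$. Their
coordinates follow from (\ref{eq:inv}), using $m+1-\delta=e^\epsilon+\delta$
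and $m+2-2\delta=e^\epsilon+1$.
\begin{equation}\label{eq:three}
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
 & (p_{00},p_{11}) & (u,v)\\ \hline
S & \left(\frac{e^\epsilon+\delta}{e^\epsilon+1},
          \frac{e^\epsilon+\delta}{e^\epsilon+1}\right)
  & \left(\frac{1-\delta}{m},\frac{1-\delta}{m}\right)\\
Z_0 & (1,\delta) & \left(0,\frac{1-\delta}{\delta}\right)\\
Z_1 & (\delta,1) & \left(\frac{1-\delta}{\delta},0\right)
\end{array}
\end{equation}
These are exactly the mechanisms for which (\ref{eq:lin}) is tight and $xy=0$.

\section{Optimal Mechanism for $\epsilon$-Differential Privacy}
\label{sc:strict}

We first recover \cite[Theorem~2]{HLM17}.

\begin{theorem}\label{th:strict}
If $\delta=0$ and $\epsilon>0$, then $S$ is the unique optimal mechanism.
\end{theorem}

\begin{proof}
Here (\ref{eq:lin}) says that $x\ge1/m$, with $y\ge0$ unrestricted. By
(\ref{eq:exc}), $\Exc$ is least only at $x=1/m$, $y=0$, which is $S$.
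\end{proof}

\section{Optimal Mechanism for \ed-Differential Privacy}\label{sc:relaxed}

We now come to the main theorem. For $\delta>0$, define
\[
g=g(\epsilon,\delta)
=\frac{\delta(e^\epsilon+\delta)}{(e^\epsilon+2\delta-1)^2}.
\]

\begin{theorem}\label{th:main}
Let $\epsilon\ge0$, $0<\delta\le1$ and $0<\pi<1$. Assign the costs $g$, $\pi$
and $1-\pi$ to $S$, $Z_0$ and $Z_1$ respectively, and let
$\mu=\min\{g,\pi,1-\pi\}$. The optimal mechanisms are exactly those among
$S$, $Z_0$, $Z_1$ whose cost is $\mu$, and
\[
\min_{\Rp}\Var(\hat\Pi\mid\pi)
=\frac1n\left(\pi(1-\pi)+\frac{1-\delta}{\delta}\,\mu\right).
\]
\end{theorem}

\begin{proof}
Take any mechanism in $\Rp$. As $m>\delta$, (\ref{eq:lin}) gives
$m(x+y)\ge mx+\delta y\ge1-\delta$, so
\begin{equation}\label{eq:key}
1+x+y\ \ge\ \frac{e^\epsilon+\delta}{m}\ =\ \frac{gm}{\delta},
\end{equation}
with strict inequality if $y>0$. Inserting this in (\ref{eq:exc}) and using
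(\ref{eq:lin}) once more,
\begin{equation}\label{eq:chain}
\delta\,\Exc\ \ge\ g\,(mx)+\rho\,(\delta y)\ \ge\ \mu\,(mx+\delta y)
\ \ge\ \mu\,(1-\delta).
\end{equation}

The first step of (\ref{eq:chain}) is strict unless $xy=0$, and the last is
strict unless (\ref{eq:lin}) is tight. So only $S$, $Z_0$ and $Z_1$ can attain
the bound. For these, (\ref{eq:exc}) and (\ref{eq:three}) give
\[
\delta\,\Exc=g(1-\delta),\qquad \pi(1-\delta),\qquad (1-\pi)(1-\delta)
\]
respectively. The bound is therefore attained by precisely those of cost
$\mu$. (When $\delta=1$, all three are the same mechanism $(1,1)$.)
\end{proof}

Listing the cases gives the form of the result found in Theorem~3 and
Corollary~2 of \cite{HLM17}. There $S$ is written
$(r_\delta(1),s_\delta(1))$, and $Z_0$ is written
$(r_\delta(t_0),s_\delta(t_0))$.

\begin{corollary}\label{cr:cases}
Let $\epsilon\ge0$ and $0<\delta\le1$. For $0<\pi<\frac12$,
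\[
\argmin_{\Rp}\Var(\hat\Pi\mid\pi)=
\begin{cases}
\{Z_0\}, & \text{if } g>\pi,\\
\{S\}, & \text{if } g<\pi,\\
\{Z_0,S\}, & \text{if } g=\pi.
\end{cases}
\]
For $\frac12<\pi<1$, replace $Z_0$ by $Z_1$ and $\pi$ by $1-\pi$ on the
right-hand side. For $\pi=\frac12$, include $Z_1$ wherever $Z_0$ appears.
\end{corollary}

\begin{proof}
In Theorem~\ref{th:main}, $Z_0$ costs less than, more than or the same as
$Z_1$ according as $\pi<\frac12$, $\pi>\frac12$ or $\pi=\frac12$.
\end{proof}

\textbf{Remark:} Theorem~3 and Corollary~2 of \cite{HLM17} both allow
$\pi=\frac12$. If also $g\ge\frac12$ and $\delta<1$, the first omits $Z_1$ and
the second omits $Z_0$; the optimal set is the union of the two stated sets.
In every other case their statements agree with Corollary~\ref{cr:cases}.

\textbf{Remark:} For $\pi=0$, the mechanism $Z_0$ has zero error and so
remains optimal. The same holds for $Z_1$ when $\pi=1$.

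\begin{example}
We illustrate both kinds of tie, with $n=1$ and $\delta=\frac14$. The error of
$S$, $Z_0$ or $Z_1$ is then $\pi(1-\pi)$ plus three times its cost.
\begin{enumerate}
\item Let $e^\epsilon=2$ and $\pi=\frac14$, so that $g=\frac14$. Both $S$ and
$Z_0$ are optimal, with error $\frac{15}{16}$, in agreement with
\cite[Example~1]{HLM17}.
\item Let $e^\epsilon=\frac54$ and $\pi=\frac12$, so that $g=\frac23$. Both
$Z_0$ and $Z_1$ are optimal, with error $\frac74$, while $S$ has error
$\frac94$.
\end{enumerate}
\end{example}

\section{Optimal Warner Mechanism for \ed-Differential Privacy}
\label{sc:warner}

Warner's model is the case $p_{00}=p_{11}$. The last result of \cite{HLM17}
also follows from Lemma~\ref{lm:sub}.

\begin{theorem}
Among the mechanisms in $\Rp$ with $p_{00}=p_{11}$, the error is uniquely
minimised by $S$.
\end{theorem}

\begin{proof}
These mechanisms have $y=0$. We are thus minimising $\Exc=x(1+x)$ subject to
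$x\ge(1-\delta)/m$, and the only minimiser is $x=(1-\delta)/m$.
\end{proof}

\section{Conclusions}\label{sc:conc}

In the coordinates $(u,v)$, differential privacy for binary RR is the single
inequality (\ref{eq:lin}). One application of it replaces the error by a
linear lower bound, and a second minimises that bound. This yields the theorem
of Holohan, Leith and Mason, together with the least error and the full set of
optimal mechanisms. As in \cite{HLM17}, optimality is among mechanisms with
two outputs; larger output alphabets can do better when $\delta>0$
\cite{YYH18}.

\end{document}
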